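\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{informal}{Informal Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hX}{\widehat{\mathrm{X}}}
\newcommand{\bX}{\bar{\mathrm{X}}_{n}}
\newcommand{\mX}{\mathsf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\allowdisplaybreaks

\title{How Far Distributionally Robust Re-weighting Can Beat\\ the Empirical Average in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

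\begin{document}
\maketitle

\begin{abstract}
Koumpis and Kalogerias showed that, on the real line, a suitably tuned $\chi^2$-robust correction lowers the mean squared error of the empirical average at platykurtic distributions. We study how large the gain from robustness can be when the covariance has effective rank at least $r$, with $r\to\infty$. We allow every permutation-invariant uncertainty set of probability weights on the $n\ge3$ observations, tuned with knowledge of the data and of the distribution. Over all distributions with finite variance, the smallest possible ratio of mean squared errors is $e^{-n^2/(4r)}+o(1)$. If the excess kurtosis is non-positive in every direction and $n/r\to\alpha\in(0,\infty)$, the ratio is at least $e^{-\alpha^2/2}\alpha\kappa(\alpha)^2-o(1)$, where $\kappa$ is Gardner's perceptron margin. Kerdock configurations attain this value when $r$ runs through the powers of four.
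\end{abstract}

\section{Introduction}
This paper asks by how much distributionally robust optimization (DRO) can improve on the empirical average. \citet{kk} solve the $\chi^2$-robust mean squared error problem in closed form for small radii. In one dimension, they show that a linearized empirical version of the solution beats the average at distributions with negative excess kurtosis, for every $n\ge 3$, provided that its parameter is small enough for the distribution at hand. They leave higher dimensions open. We will see that strict improvement survives in every dimension, but that the dimension limits its size, whatever the divergence and however it is tuned.

Let $D=(X_1,\dots,X_n)$, $n\geq3$, be i.i.d.\ copies of a random vector $X\sim\mu$ in $\R^d$ with finite covariance $\Sigma\neq0$, and let $\bX$ be their average. A re-weighting of $D$ is a point $w$ of the probability simplex $\Delta_n$, and $w^0$ denotes the uniform weights. A \emph{DRO estimator} is a measurable map of the form
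\begin{align}
\hX(D)=\underset{c\in\R^d}{\mathrm{argmin}}\ \sup_{w\in \mathrm U(D)}\ \sum_{i=1}^n w_i\|X_i-c\|^2,\qquad w^0\in\mathrm U(D)\subseteq\Delta_n. \label{dro}
\end{align}
The uncertainty set $\mathrm U(D)$ may depend in any way on the data and on $\mu$. We call the estimator \emph{symmetric} if each $\mathrm U(D)$ is invariant under permutations of the coordinates of $w$. This covers the balls of every $\phi$-divergence and the conditional value-at-risk, even when an oracle picks the best radius separately for each sample. The choice $\mathrm U=\Delta_n$, which is the $\chi^2$-ball of radius $n-1$, gives the center $\hX^{\circ}$ of the smallest ball containing the data.

We measure performance by the ratio
\[
\pi_n(\mu,\hX)\equiv\frac{\E\|\hX-\E X\|^2}{\E\|\bX-\E X\|^2}.
\]
For a class $\mathcal C$ of distributions, $\pi_n^\star(\mathcal C)$ is the infimum of $\pi_n(\mu,\hX)$ over $\mu\in\mathcal C$ and over symmetric DRO estimators. A lower bound on $\pi_n^\star(\mathcal C)$ therefore holds at \emph{every} member of $\mathcal C$.

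For an integer $r\ge1$, let $\mathrm Q_r$ be the class of distributions, in any dimension $d$, whose effective rank $\tr\Sigma/\|\Sigma\|$ is at least $r$. Isotropic distributions on $\R^r$ are the main example. The \emph{platykurtic} class $\mathrm N_r\subset \mathrm Q_r$ is defined by the further condition
\begin{align}
\E\ip{X-\E X}{v}^4\le 3(v^\top\Sigma v)^2\quad\text{for all }v\in\R^d. \label{platy}
\end{align}
On the line the gain can be enormous: for the uniform distribution on $\{-1,1\}$ one has $\pi_n(\mu,\hX^\circ)=n2^{1-n}$. This leads to our question:
\begin{center}
\textit{How small can $\pi_n^\star(\mathrm Q_r)$ and $\pi_n^\star(\mathrm N_r)$ be when $r$ is large?}
\end{center}

The closest earlier work treats a fixed problem in a fixed dimension. \citet{ap} and \citet{gkl} give conditions under which a small amount of robustness improves on the sample average approximation. \citet{lam} shows that a broad class of such modifications cannot improve on it to first order as $n\to\infty$, and \citet{lw} characterize the side information under which a perturbation of constant size can. The bounds below are instead uniform over distributions, uncertainty sets and radii, and they identify the role of the dimension. The first needs only a finite variance (see Theorems \ref{finite} and \ref{general}).

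\begin{informal}
For $n\ge3$, every DRO estimator satisfies $\pi_n(\mu,\hX)\ge1-6n^2/r$ at every $\mu\in\mathrm Q_r$. For symmetric estimators, uniformly in $n\ge 3$ as $r\to\infty$,
\[
\pi^\star_n(\mathrm Q_r)=e^{-n^2/(4r)}+o(1).
\]
\end{informal}

The extremal distribution has very large kurtosis. Under \eqref{platy}, the multivariate form of the hypothesis of \citet{kk}, a gain of constant size needs $n$ of order $r$ instead of $\sqrt r$. Let $g$ be standard normal. For $0<\alpha<2$ define $\kappa(\alpha)>0$ and $\Gamma(\alpha)$ by
\begin{align}
\alpha\,\E(\kappa(\alpha)-g)_+^2=1,\qquad \Gamma(\alpha)\equiv\alpha\kappa(\alpha)^2, \label{gamma}
\end{align}
and put $\kappa(\alpha)=\Gamma(\alpha)=0$ for $\alpha\ge2$. Our second result is the following (see Theorem \ref{main}).

\begin{informal}
If $r\to\infty$ and $n/r\to\alpha\in(0,\infty)$, then symmetric DRO estimators obey
\[
\pi_n^\star(\mathrm N_r)\ge e^{-\alpha^2/2}\,\Gamma(\alpha)-o(1),
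\]
with equality in the limit when $r$ runs through the powers of four.
\end{informal}

The bound is about $0.90$, $0.47$ and $0.13$ at $\alpha=0.1$, $0.5$ and $1$. In both results the optimum is attained by the $\chi^2$-robust estimator $\hX^\circ$, so no other divergence has a better best case in these limits. The proofs are in the appendices.

\section{Distributionally robust re-weightings}\label{sec2}
The problem is invariant under translations and dilations. From now on we normalize
\begin{align}
\E X=0,\qquad\tr\Sigma=1. \label{norm}
\end{align}
Then $\pi_n(\mu,\hX)=n\E\|\hX\|^2$, and $\mu\in\mathrm Q_r$ gives $\tr\Sigma^2\le\|\Sigma\|\le1/r$. Write $Z_i=\|X_i-\hX\|^2$ for the losses and $\bar Z$ for their average.

\begin{lemma}[Worst-case weights]\label{saddle}
For every DRO estimator and every sample, there is a $w$ in the closed convex hull of $\mathrm U(D)$ such that
\begin{align}
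\hX=\sum_iw_iX_i,\qquad\sum_i\Big(w_i-\frac1n\Big)Z_i\ge0. \label{pess}
\end{align}
If the estimator is symmetric, then in addition $Z_i<Z_j$ implies $w_i\le w_j$. If all $\|X_i\|$ equal $1$, then $\hX^\circ$ is the point of the convex hull of the sample nearest to the origin.
\end{lemma}

The first relation in \eqref{pess} is not enough for our lower bounds, since $\mu$ may have a large atom at its mean. Together with the second, it shows that any gain must come from the inner products between different observations.

\begin{lemma}[The source of the gain]\label{key}
Let $w\in\R^n$ sum to one and satisfy \eqref{pess}. Put $u=w-w^0$ and $\xi_i=\sum_{j\ne i}\ip{X_i}{X_j}$. Then
\begin{align}
(n-2)\big(\|\bX\|^2-\|\hX\|^2\big)\le-2\ip{u}{\xi}-(n+2)\|\hX-\bX\|^2. \label{keyeq}
\end{align}
\end{lemma}

Before bounding the gain, we check that there is one. For $\lambda>0$, let $w^\lambda$ maximize
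\[
\sum_iw_i\|X_i\|^2-\Big\|\sum_iw_iX_i\Big\|^2-\frac{n}{4\lambda}\|w-w^0\|^2
\]
over $\Delta_n$, and set $\hX_\lambda=\sum_iw_i^\lambda X_i$. When these weights are positive they equal $(1+2\lambda(Z_i-\bar Z))/n$, and $\hX_\lambda$ is the closed form of \citet[Proposition 1 and Lemma 2]{kk} at the empirical measure.

\begin{proposition}[Strict improvement in every dimension]\label{dom}
The estimator $\hX_\lambda$ is a symmetric DRO estimator. If $\E\|X\|^4<\infty$, then
\[
\lim_{\lambda\downarrow0}\frac{\pi_n(\mu,\hX_\lambda)-1}{\lambda}=\frac{4(n-1)(n-2)}{n^2}\Big(\var\|X\|^2-2\tr\Sigma^2\Big).
\]
The limit is negative if $n\geq 3$ and \eqref{platy} holds, with strict inequality for some $v$.
\end{proposition}

\section{The largest gain under finite variance}\label{sec3}
Let $\mu^{\mathrm{cp}}_r\in\mathrm Q_r$ be the uniform distribution on the vertices $\pm e_1,\dots,\pm e_r$ of the cross-polytope. By Lemma \ref{saddle}, $\hX^\circ$ recovers its mean exactly as soon as the sample contains two opposite vertices. By the birthday paradox this takes about $\sqrt r$ observations. No distribution and no uncertainty set can manage with fewer.

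\begin{theorem}[Finite-sample bound]\label{finite}
Let $n\ge3$ and $\mu\in\mathrm Q_r$. Every DRO estimator, symmetric or not, satisfies
\[
\pi_n(\mu,\hX)\ge1-6n^2/r.
\]
If $\mathrm U(D)$ always lies in the $\chi^2$-ball $\{w:n\|w-w^0\|^2\le\rho\}$, then also $\pi_n(\mu,\hX)\ge1-6\sqrt{\rho n/r}$. Conversely, if $n^2\le r$, then $\pi_n(\mu_r^{\mathrm{cp}},\hX^\circ)\le1-n^2/(36r)$.
\end{theorem}

The bound involving $\rho$ does not use the sign of the weights. Its proof therefore applies to the closed form of \citet{kk} for every $\lambda\ge0$, with $\rho=n\E\|w-w^0\|^2$. Our other lower bounds are for probability weights only.

To find the exact limit, we show that opposite pairs are the only mechanism available. Write $\cos(x,y)=\ip xy/(\|x\|\|y\|)$, and call two non-zero vectors \emph{$\eta$-opposite} if $\cos(x,y)\le-(1-\eta)$. Let $X'$ be an independent copy of $X$.

\begin{lemma}[Counting opposite pairs]\label{pairs}
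(i) For every Borel set $\mathcal A\not\ni0$, every odd $k$ and every $\eta\in(0,1)$,
\[
\Prob(X,X'\in\mathcal A\text{ are $\eta$-opposite})\le\frac{\E\big[|\cos(X,X')|^k\,\one\{X,X'\in\mathcal A\}\big]}{2(1-\eta)^k}.
\]
(ii) Let $\mathcal B\subset\R^d\times\R^d$ be a symmetric Borel set, $p=\Prob((X,X')\in\mathcal B)$ and $\bar p=\sup_x\Prob((x,X')\in\mathcal B)$. Then
\[
\Big|\Prob\big((X_i,X_j)\notin\mathcal B\text{ for all }i<j\big)-e^{-\binom n2p}\Big|\le2n^3\bar p^{\,2}.
\]
\end{lemma}

Part (i) is a positive-definiteness argument of the kind used for spherical codes \citep{dgs}, and part (ii) is a case of the Chen--Stein bound \citep{agg}.

\begin{theorem}[The exact limit under finite variance]\label{general}
As $r\to\infty$, uniformly in $n\ge3$,
\[
\pi_n^\star(\mathrm Q_r)=e^{-n^2/(4r)}+o(1)\qquad\text{and}\qquad\pi_n(\mu_r^{\mathrm{cp}},\hX^\circ)=e^{-n^2/(4r)}+o(1).
\]
\end{theorem}

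The idea is as follows. When $n^2/r$ is bounded, Lemma \ref{key} shows that a gain of constant size needs a weight of constant size. By symmetry the farthest observation then carries such a weight. It can only be cancelled by a nearly opposite observation of nearly the same length.

\section{The largest gain for platykurtic distributions}\label{sec4}
Throughout this section $r\to\infty$, $n/r\to\alpha\in(0,\infty)$, and $\mu=\mu_r\in\mathrm N_r$ is an arbitrary sequence normalized as in \eqref{norm}. A second mechanism now appears: many small weights can cooperate to bring the estimate closer to the mean. For Gaussian data its strength is known. If $g_1,\dots,g_n$ are independent standard normal vectors in $\R^r$, then
\begin{align}
\min_{w\in\Delta_n}\Big\|\sum_iw_ig_i\Big\|=\max_{\|\theta\|\le1}\min_i\ip{g_i}{\theta}\longrightarrow\kappa(\alpha)\quad\text{in probability}. \label{gardner}
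\end{align}
This is the formula of \citet{gardner}, made rigorous by \citet{st}; for this Gaussian form see \citet[Lemmas 2 and 4]{stojnic}. The threshold $\alpha=2$ goes back to \citet{wendel}. Since $\kappa^2\le\E(\kappa-g)_+^2\le\kappa^2+1$, we have $1-\alpha\le\Gamma(\alpha)\le1$.

The next lemma says that nothing lies between the two mechanisms. Without an opposite pair, a good estimate has to spread its weights over a positive fraction of the sample.

\begin{lemma}[Good weights are spread out]\label{spread}
Fix $\eta\in(0,1/2)$ and $K\ge2$. There is a constant $C=C(\alpha,\eta,K)$ such that the following implication holds with probability tending to one. If $\max_i\|X_i\|\le K$ and no two observations of norm at least $1/2$ are $\eta$-opposite, then $n\|w\|^2\le C$ for every $w\in\Delta_n$ such that
\[
n\Big\|\sum_iw_iX_i\Big\|^2\le2\qquad\text{and}\qquad w_i\le2/n\ \text{ whenever }\|X_i\|<1/2.
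\]
\end{lemma}

This is a restricted isometry statement. Its proof combines order statistics with sparsification, following ideas of \citet{glpt} and \citet{tikh}. With exactly four moments, large inner products can occur and must be treated separately.

Once the weights are spread out, the data behave like Gaussian data. For $\epsilon\ge0$ define
\[
\Phi_\epsilon\equiv n\min_{w\in\Delta_n}\Big\{\Big\|\sum_iw_iX_i\Big\|^2+\epsilon\|w\|^2\Big\}.
\]

\begin{lemma}[Comparison with Gaussian data]\label{univ}
For every fixed $\epsilon>0$ we have $\Phi_\epsilon\ge\Gamma(\alpha)-o_\Prob(1)$. If $\Sigma=I_r/r$, then also $\Phi_\epsilon\le\Gamma(\alpha)+C\epsilon+o_\Prob(1)$, where $C$ depends only on $\alpha$.
\end{lemma}

Comparisons of this type are known under stronger assumptions on the data, such as sub-Gaussian tails and pointwise normality \citep{hl,ms,mrss}. We need one under \eqref{platy} alone, so we give a full proof. It uses Lindeberg's replacement method, a leave-one-out expansion as in \citet{ek}, and a martingale central limit argument in the manner of \citet{mcleish}. The split of the minimizer into its mean and its fluctuation also appears in \citet{yltl}.

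It remains to describe the extremal distribution. If $r\geq4$ is a power of four, then $\R^r$ contains $r/2+1$ orthonormal bases such that $|\ip xy|=r^{-1/2}$ whenever $x$ and $y$ belong to different bases. They are built from Kerdock codes \citep{ccks}. Let $\mu^{\mathrm K}_r$ be the uniform distribution on these vectors and their negatives, $r(r+2)$ points in all.

\begin{theorem}[The limit for platykurtic distributions]\label{main}
If $r\to\infty$ and $n/r\to\alpha\in(0,\infty)$, then
\[
e^{-\alpha^2/2}\,\Gamma(\alpha)\le\liminf\pi_n^\star(\mathrm N_r)\le\limsup\pi_n^\star(\mathrm N_r)\le\Gamma(\alpha).
\]
If $r$ runs through the powers of four, then $\mu_r^{\mathrm K}\in\mathrm N_r$ has strictly negative excess kurtosis in every direction, and
\[
\lim\pi_n^\star(\mathrm N_r)=\lim\pi_n(\mu^{\mathrm K}_r,\hX^\circ)=e^{-\alpha^2/2}\,\Gamma(\alpha).
\]
\end{theorem}

Two consequences hold without any restriction on the form of $r$. First, in this regime $\pi_n^\star(\mathrm N_r)\to0$ if and only if $\alpha\ge2$. Second, $\pi_n^\star(\mathrm N_r)\to1$ whenever $n/r\to0$. For bounded $n$ this is Theorem \ref{finite}. For $n\to\infty$, use $\mathrm N_r\subseteq\mathrm N_{\lceil n/\alpha\rceil}$ and let $\alpha\downarrow0$.

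\section{Conclusion and future work}
Negative excess kurtosis lets a robust estimator beat the empirical average in every dimension. For symmetric uncertainty sets of probability weights, however, the relative gain at such distributions is negligible until the sample size is comparable to the effective rank. Without the kurtosis condition, the threshold is the square root of the effective rank.

Two questions remain open. We do not know whether the factor $e^{-\alpha^2/2}$ can be attained when $r$ is far from a power of four. For uncertainty sets that are not permutation-invariant, Theorem \ref{finite} gives the order of the best gain over $\mathrm Q_r$, but we have not determined the exact limit.

\appendix
\section{Proofs of Sections \ref{sec2} and \ref{sec3}}

\begin{proof}[Proof of Lemma \ref{saddle}]
Replacing $\mathrm U(D)$ by its closed convex hull changes neither \eqref{dro} nor symmetry. The objective is strongly convex in $c$, and $c$ may be restricted to the convex hull of the sample. The minimax theorem then gives a saddle point $(\hX,w)$. Optimality in $c$ gives $\hX=\sum_iw_iX_i$, and $w$ maximizes $\sum_iw_iZ_i$ over the uncertainty set. Comparing $w$ with $w^0$ proves \eqref{pess}. In the symmetric case, exchanging $w_i$ and $w_j$ gives $(w_i-w_j)(Z_i-Z_j)\ge0$.

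Finally, $w$ maximizes $\min_c\sum_iw_i\|X_i-c\|^2$. When all $\|X_i\|=1$, this equals $1-\|\sum_iw_iX_i\|^2$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
Let $v=\hX-\bX=\sum_iu_iX_i$. Since $\sum_iu_i=0$, the inequality in \eqref{pess} reads $\sum_iu_i\|X_i\|^2\ge2\ip v{\hX}$. Hence
\[
n\ip v{\bX}=\sum_iu_i\|X_i\|^2+\ip u\xi\ge2\ip v{\bX}+2\|v\|^2+\ip u\xi.
\]
Substitute this into $\|\hX\|^2-\|\bX\|^2=2\ip v{\bX}+\|v\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{dom}]
Hold $Z_i=\|X_i-\hX_\lambda\|^2$ fixed. By the first-order condition, $w^\lambda$ maximizes $\sum_iw_iZ_i-\frac n{4\lambda}\|w-w^0\|^2$ over $\Delta_n$. So it maximizes $\sum_iw_iZ_i$ over the $\chi^2$-ball of radius $n\|w^\lambda-w^0\|^2$, and $(\hX_\lambda,w^\lambda)$ is a saddle point for that ball. This proves the first claim. It also shows that $w^\lambda$ is the Euclidean projection onto $\Delta_n$ of the vector with entries $(1+2\lambda(Z_i-\bar Z))/n$.

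Let $R=\max_i\|X_i\|$. Since $0\le Z_i\le4R^2$, we obtain $\|\hX_\lambda-\bX\|\le8\lambda R^3$ and $\big|\|\hX_\lambda\|^2-\|\bX\|^2\big|\le16\lambda R^4$. For a fixed sample and small $\lambda$ the projection is inactive, so
\[
\frac{\hX_\lambda-\bX}{\lambda}\to\frac2n\sum_i\|Y_i\|^2Y_i,\qquad Y_i=X_i-\bX.
\]
By dominated convergence, the limit in the statement is $4n\,\E[\|Y_1\|^2\ip{Y_1}{\bX}]$. The vectors $Y_1$ and $\bX$ are centered and uncorrelated, so this moment is a sum of joint fourth cumulants. Write $Y_1=\sum_jb_jX_j$, with $b_1=1-1/n$ and $b_j=-1/n$ otherwise. By multilinearity and independence, the moment equals $n^{-1}\sum_jb_j^3$ times $\var\|X\|^2-2\tr\Sigma^2$. Since $\sum_jb_j^3=(n-1)(n-2)/n^2$, the formula follows.

For the sign, average the continuous function $v\mapsto\E\ip Xv^4-3(v^\top\Sigma v)^2$ over a standard normal $v$. The result is $3(\var\|X\|^2-2\tr\Sigma^2)$.
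\end{proof}

In the next proofs, $G=n(\|\bX\|^2-\|\hX\|^2)_+$, so that $\pi_n(\mu,\hX)\ge1-\E G$. Lemma \ref{key} and independence give
\begin{align}
G\le6\|u\|\|\xi\|,\qquad\E\|\xi\|^2=n(n-1)\tr\Sigma^2\le n^2/r. \label{G}
\end{align}
With $\bar a=n^{-1}\sum_i\|X_i\|^2$, we also have
\begin{align}
\E\big(n\|\bX\|^2-\bar a\big)^2=\frac{2(n-1)}n\tr\Sigma^2\le\frac2r. \label{abar}
\end{align}

\begin{proof}[Proof of Theorem \ref{finite}]
The bound involving $\rho$ follows from \eqref{G} and the Cauchy--Schwarz inequality.

For the first bound, let $P_i$ be the orthogonal projection onto the span of $\{X_j:j\ne i\}$. Let $\zeta_i=|\xi_i|/\|X_i\|$, with $\zeta_i=0$ if $X_i=0$. By independence,
\[
\E\|P_iX_i\|^2\le\frac{n-1}r,\qquad\E\zeta_i^2\le\frac{n-1}r.
\]
For $v=\hX-\bX$ we have $(I-P_i)v=u_i(I-P_i)X_i$. As $|u_i|\le1$, this gives $|u_i|\|X_i\|\le\|v\|+\|P_iX_i\|$. The right-hand side of \eqref{keyeq} is therefore at most
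\[
2\|v\|\sum_i\zeta_i-(n+2)\|v\|^2+2\sum_i\zeta_i\|P_iX_i\|\le\frac{(\sum_i\zeta_i)^2}{n+2}+2\sum_i\zeta_i\|P_iX_i\|.
\]
Taking expectations,
\[
\E G\le\frac{n^2}r\cdot\frac{n-1}{n-2}\Big(\frac n{n+2}+2\Big)\le\frac{6n^2}r.
\]

Under $\mu_r^{\mathrm{cp}}$ we always have $\|\hX^\circ\|\le\|\bX\|$. Consider the event that the sample occupies exactly $n-1$ axes and that the two observations on a common axis are opposite. For $n^2\le r$ its probability is
\[
\binom n2\frac1{2r}\prod_{k=1}^{n-2}\Big(1-\frac kr\Big)\ge\frac{n(n-1)}{8r}.
\]
On this event $\hX^\circ=0$ and $n\|\bX\|^2=(n-2)/n$. Hence $1-\pi_n\ge(n-1)(n-2)/(8r)\ge n^2/(36r)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{pairs}]
(i) The variable $\cos^k(X,X')\one\{X,X'\in\mathcal A\}$ has expectation
\[
\big\|\E\big[(X/\|X\|)^{\otimes k}\one\{X\in\mathcal A\}\big]\big\|^2\ge0.
\]
So its negative part accounts for at most half of its absolute moment. Since $k$ is odd, this negative part is at least $(1-\eta)^k$ on the event in question.

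(ii) Theorem 1 of \citet{agg} concerns a sum $W$ of indicators $I_a$, each independent of the family of indicators outside a neighborhood $N_a\ni a$. It states that $|\Prob(W=0)-e^{-\E W}|\le\sum_a\sum_{b\in N_a}\E I_a\E I_b+\sum_a\sum_{b\in N_a\setminus\{a\}}\E I_aI_b$. Here $a$ ranges over pairs of indices, and $N_a$ consists of the fewer than $2n$ pairs meeting $a$. Every summand is at most $\bar p^{\,2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
By passing to subsequences, we may assume that $n^2/r\to\tau\in[0,\infty]$.

\emph{Upper bound.} Under $\mu_r^{\mathrm{cp}}$ we have $\bar a=1$. By Lemma \ref{saddle} and \eqref{abar},
\[
\pi_n(\mu_r^{\mathrm{cp}},\hX^\circ)\le\Prob(X_i\ne-X_j\text{ for all }i<j)+\sqrt{2/r}.
\]
For $\tau<\infty$, Lemma \ref{pairs}(ii) with $p=\bar p=1/(2r)$ shows that this probability tends to $e^{-\tau/4}$. It is non-increasing in $n$, so it tends to zero for $\tau=\infty$.

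\emph{Lower bound.} The case $\tau=\infty$ is trivial, and $\tau=0$ follows from Theorem \ref{finite}. Let $0<\tau<\infty$. Take any sequence of distributions in $\mathrm Q_r$ and of symmetric DRO estimators, and fix $\eta\in(0,1/2)$. By \eqref{G} and $\|u\|^2\le\|w\|^2\le\max_iw_i\le1$, the variables $G$ are bounded in $L^2$. Events of probability $o(1)$ thus contribute $o(1)$ to $\E G$.

\emph{Step 1: a gain requires an opposite pair of almost maximal norm.} Put $\delta=r^{-1/10}$ and $R=\max_i\|X_i\|$. Let $V_i=X_i/\|X_i\|$, with $V_i=0$ if $X_i=0$. By Chebyshev's inequality, the following hold outside an event of probability at most $1/(n\delta^2)+n^3/(\delta^4r^2)=o(1)$: first, $\|\bX\|\le\delta$; second, for every $i$, at most one $j\ne i$ has $|\ip{V_i}{X_j}|>\delta$.

Suppose in addition that $G>0$, $\max_iw_i\ge\eta^2$ and $R\ge\eta$. Then $\|\hX\|\le\delta$. Among the indices with the largest loss, choose $i$ with the largest weight. By Lemma \ref{saddle}, $w_i$ is the largest of all the weights. Also $\|X_i\|\ge R-2\delta$. Let $j\ne i$ minimize $\ip{V_i}{X_j}$, and let $t$ be the negative part of this minimum. Then
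\[
\delta\ge\ip{V_i}{\hX}\ge w_i(\|X_i\|-t)-\delta.
\]
Hence $t\ge R-2\delta-2\delta/\eta^2\ge(1-\eta)R$ for large $r$. Since $t\le\|X_j\|\le R$, the event
\[
\mathcal E=\{R\ge\eta,\text{ and two observations of norm at least }(1-\eta)R\text{ are $\eta$-opposite}\}
\]
occurs. If instead $\max_iw_i<\eta^2$, then $G\le6\eta\|\xi\|$. If $R<\eta$, then $G\le\eta^2+|n\|\bX\|^2-\bar a|$. By \eqref{G} and \eqref{abar},
\begin{align}
\E G\le\E[G\one_{\mathcal E}]+6\eta\sqrt\tau+\eta^2+o(1). \label{step1}
\end{align}

\emph{Step 2: the norm of that pair is almost deterministic.} Choose $b$ such that $\Prob(\|X\|>b)\le n^{-1/2}\le\Prob(\|X\|\ge b)$. Then $\Prob(R<b)\to0$. For any $x\ne0$, the probability that $X'$ is $\eta$-opposite to $x$ and has norm at least $\eta/2$ is at most $16/(\eta^2r)$. So the expected number of $\eta$-opposite pairs with both norms at least $\eta/2$ and one norm above $b$ is $O(n^{3/2}/r)=o(1)$.

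Up to probability $o(1)$, the event $\mathcal E$ therefore forces $(1-\eta)R\le b\le R$. With $L=b/(1-\eta)$, it then implies
\[
\mathcal E'=\{\eta\le R\le L,\text{ and two observations of norm at least }(1-\eta)^2L\text{ are $\eta$-opposite}\}.
\]

\emph{Step 3: counting.} If $L<\eta$, then $\mathcal E'$ is empty. Otherwise, pass to a subsequence along which $L\to L_0\in[\eta,\infty]$. Apply Lemma \ref{pairs}(i) with $k=3$ and $\mathcal A=\{\|x\|\ge(1-\eta)^2L\}$, using $|\cos|^3\le\cos^2$ and $\|\Sigma\|\le1/r$. The pairs in $\mathcal E'$ have
\[
p\le\frac1{2(1-\eta)^7L^2r},\qquad\bar p=O(1/r).
\]
Lemma \ref{pairs}(ii) gives $\limsup\Prob(\mathcal E')\le1-e^{-\tau_\eta/L_0^2}$, where $\tau_\eta=\tau/(4(1-\eta)^7)$. If $L_0=\infty$, this shows that $\E[G\one_{\mathcal E'}]\to0$.

Let $L_0<\infty$. On $\mathcal E'$ the variable $\bar a$ equals $n^{-1}\sum_i\min(\|X_i\|^2,L^2)$, which has mean at most $\min(1,L^2)$ and variance at most $L^2/n$. Since $G\le n\|\bX\|^2$, \eqref{abar} yields
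\[
\limsup\E[G\one_{\mathcal E'}]\le\min(1,L_0^2)\big(1-e^{-\tau_\eta/L_0^2}\big)\le1-e^{-\tau_\eta}.
\]
The last step holds because $s(1-e^{-\tau_\eta/s})$ increases in $s$, while $1-e^{-\tau_\eta/s}$ decreases. Insert this in \eqref{step1} and let $\eta\downarrow0$ to obtain $\limsup\E G\le1-e^{-\tau/4}$.
\end{proof}

\section{Proofs of Section \ref{sec4}}
We first record some consequences of \eqref{platy}. For $B\succeq0$, averaging \eqref{platy} over $v\sim N(0,B)$ gives $\var(X^\top BX)\le2\|\Sigma^{1/2}B\Sigma^{1/2}\|_F^2$. In particular,
\begin{align}
\E\ip Xv^4\le3\|v\|^4/r^2,\qquad\var(X^\top BX)\le2/r\quad\text{for }0\preceq B\preceq I. \label{mom}
\end{align}
Splitting a symmetric $B$ into its positive and negative parts gives $\var(X^\top BX)\le4\|B\|_F^2/r^2$. By Cauchy--Schwarz and duality, every real function $\phi$ with $|\phi|\le1$ then satisfies
\begin{align}
\|\E[\phi(X)X]\|\le r^{-1/2},\qquad\|\E[\phi(X)(XX^\top-\Sigma)]\|_F\le2/r. \label{dual}
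\end{align}
For $K\ge2$ put $x_i=X_i\one\{\|X_i\|\le K\}$, and let $\mX$ be the matrix with columns $x_i$. The first bound in \eqref{mom} also holds for $x_i$. The second gives
\begin{align}
\Prob\big(\max_i\|X_i\|>K\big)\le\frac{2n}{r(K^2-1)^2}. \label{trunc}
\end{align}
Constants $C$ may change from line to line, and never depend on $n$, $r$, $d$ or $\mu$.

\begin{proof}[Proof of Lemma \ref{spread}]
Let $\delta=n^{-1/10}$, and call a pair $i\ne j$ \emph{large} if $|\ip{x_i}{x_j}|>\delta$. Given $x_i$, this has probability at most $Cn^{-8/5}$. So with probability $1-O(n^{-1/5})$ the large pairs are disjoint. Let $J$ be the Gram matrix $\mX^\top\mX$ with its diagonal and its large entries set to zero. For real $k,l\le n$, let $\Lambda(k,l)$ be the largest operator norm of a submatrix of $J$ with at most $k$ rows and $l$ columns, and put $\Lambda_k=\Lambda(k,k)$. When the large pairs are disjoint,
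\begin{align}
\|\mX\|^2\le2K^2+\Lambda_n. \label{op}
\end{align}
We show that, with probability tending to one and with $C=C(\alpha,K)$,
\begin{align}
\Lambda_k\le C\delta\log n+C(k/n)^{1/8}\quad\text{for all }k\le n. \label{rip}
\end{align}

\emph{Step 1: a union bound.} For $1\le m\le n$, let $\mathcal V_m$ be the set of sums of $m$ vectors from $\{\pm e_1,\dots,\pm e_n\}$, with repetition allowed. It has at most $(3en/m)^m$ elements. Fix $z\in\mathcal V_m$ and an integer $s$ with $4m\le s\le n$. Condition on the $x_j$ with $z_j\ne0$. The variables $(Jz)_i$ with $z_i=0$ are then independent. Each equals $\ip{x_i}{\mX z}$ except with probability $Cmn^{-8/5}\le Cn^{-1/10}(s/n)^{3/2}$. By \eqref{mom}, for a large constant $C_1$ and all large $n$,
\[
\Prob\Big(|(Jz)_i|>C_1n^{-1/2}(n/s)^{3/8}\|\mX z\|\Big)\le\tfrac1{20}(s/n)^{3/2}.
\]
The probability that some $z\in\mathcal V_m$ has $s$ such indices is at most
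\[
\Big(\frac{12en}s\Big)^{s/4}\Big(\frac{en}s\Big)^s\Big(\frac1{20}\Big(\frac sn\Big)^{3/2}\Big)^s\le2^{-s}\Big(\frac sn\Big)^{s/4}\le2^{-s}\frac sn.
\]
The sum over $m$ and $s$ is $O(1/n)$. Assume that none of these events occurs and that the large pairs are disjoint.

For $z\in\mathcal V_m$, let $E_z$ consist of the support of $z$ and of the $4m$ other indices with the largest $|(Jz)_i|$, or all of them if fewer remain. Then $|E_z|\le5m$. Since $\sum_{s\le k}s^{-3/4}\le4k^{1/4}$,
\begin{align}
\|(Jz)_{S\setminus E_z}\|\le2C_1(k/n)^{1/8}\|\mX z\|\quad\text{whenever }|S|\le k. \label{net}
\end{align}
Taking $m=1$ gives $\|(Je_j)_S\|\le\varrho_k\equiv\sqrt5\,\delta+2C_1K(k/n)^{1/8}$ for all $j$ and all $|S|\le k$.

\emph{Step 2: sparsification.} Let $10\le k\le n$, $l\le k$ and $|S|\le k$. Let $v$ be a unit vector with at most $l$ non-zero entries. Put $m=\lfloor k/10\rfloor$, so that $\|v\|_1^2/m\le20$. Following Maurey's empirical method, let $z$ be a sum of $m$ independent vectors, each equal to $\mathrm{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. Set $\tilde v=\|v\|_1z/m$. Over this sampling, $\tilde v$ has mean $v$, and
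\[
\E\|\tilde v\|^2\le21,\qquad\E\|(J(v-\tilde v))_S\|^2\le20\varrho_k^2.
\]
Some realization therefore has $\|\tilde v\|\le8$ and $\|(J(v-\tilde v))_S\|\le8\varrho_k$. As $|E_z|\le k/2$, \eqref{op} and \eqref{net} give
\[
\|(Jv)_S\|\le\|(Jv)_{S\cap E_z}\|+8\varrho_k+\|(J\tilde v)_{S\setminus E_z}\|\le\Lambda(k/2,l)+\gamma_k,
\]
where $\gamma_k=C\delta+C(k/n)^{1/8}\sqrt{1+\Lambda_n}$. Thus $\Lambda(k,l)\le\Lambda(k/2,l)+\gamma_k$. Since $J$ is symmetric, two applications give $\Lambda_k\le\Lambda_{k/2}+2\gamma_k$. Also $\Lambda_k\le10\delta$ for $k<10$. Iterating,
\[
\Lambda_k\le C\delta\log n+C(k/n)^{1/8}\sqrt{1+\Lambda_n}.
\]
The case $k=n$ shows that $\Lambda_n\le C$. This proves \eqref{rip}, and $\|\mX\|\le C$ by \eqref{op}.

\emph{Step 3: the weights.} Assume the hypotheses of the implication, so that $x_i=X_i$. By \eqref{rip}, there is a constant $\beta\in(0,1/2)$ such that $\Lambda_{\beta n}\le\eta/8$ for large $n$. Let $S=\{i:w_i>1/(\beta n)\}$. Then $|S|\le\beta n$ and $\|w_{S^c}\|^2\le1/(\beta n)$, and $\|X_i\|\ge1/2$ for $i\in S$. Two observations indexed by $S$ are not $\eta$-opposite, so
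\[
\|w_iX_i+w_jX_j\|^2\ge\eta\big(w_i^2\|X_i\|^2+w_j^2\|X_j\|^2\big).
\]
Applying this to the disjoint large pairs inside $S$ gives
\[
\|\mX w_S\|^2\ge(\eta/4-\Lambda_{\beta n})\|w_S\|^2\ge\eta\|w_S\|^2/8.
\]
On the other hand, $\|\mX w_S\|\le\|\mX w\|+\|\mX\|\|w_{S^c}\|\le Cn^{-1/2}$. Hence $n\|w\|^2\le C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{univ}]
Fix $K\ge2$ and a non-negative, non-increasing, convex $C^3$ function $\ell$ whose first three derivatives are bounded. Note that $N(0,\Sigma)\in\mathrm N_r$. In Steps 1--3, the vectors $X_1,\dots,X_m,Y$ are independent, $m\le n$, and each has law either $\mu$ or $N(0,\Sigma)$. Constants and $o(1)$ terms may depend on $\alpha$, $K$ and $\ell$, but are uniform in $m$ and in the choice of laws. Put $y=Y\one\{\|Y\|\le K\}$ and
\[
F(\vartheta)=\tfrac12\|\vartheta\|^2+\sum_{j\le m}\ell(\ip{x_j}\vartheta),\qquad F^+(\vartheta)=F(\vartheta)+\ell(\ip y\vartheta).
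\]
Let $\theta$ and $\theta^+$ be their minimizers. Let $\theta_{-j}$ minimize $F$ with its $j$th loss removed. Comparison with $\vartheta=0$ gives $\|\theta\|^2\le2n\ell(0)\le Cr$.

\emph{Step 1: adding one observation.} Strong convexity gives $\|\theta^+-\theta\|^2\le-\ell'(\ip y{\theta^+})\ip y{\theta^+-\theta}$. Hence
\begin{align}
\|\theta^+-\theta\|\le C,\qquad\ip y{\theta^+}\ge\ip y\theta. \label{mono}
\end{align}
Let $H=\nabla^2F(\theta)\succeq I$, $\chi=\tr(\Sigma H^{-1})\in(0,1]$ and $h=\ip Y\theta$. Define $\psi(t)$ as the solution of $\psi=-\ell'(t+\chi\psi)$, and let $\Psi(t)=\chi\psi(t)^2/2+\ell(t+\chi\psi(t))$. Uniformly in $\chi$, the function $\psi$ is bounded, Lipschitz and non-increasing, and $\Psi'=-\psi$. We claim that
\begin{gather}
\E\|\theta^+-\theta-\psi(h)H^{-1}Y\|^2=o(1),\qquad\E\big(\ell'(\ip y{\theta^+})+\psi(h)\big)^2=o(1),\label{loo}\\
\E\big|\min F^+-\min F-\Psi(h)\big|=o(1).\label{cost}
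\end{gather}
The event $\|Y\|>K$ has probability $O(1/r)$. It contributes $o(1)$ to each expectation, because $\|Y\|$ and $h$ have bounded fourth moments. On its complement, put
\[
\theta'=\theta+\psi(h)H^{-1}Y,\qquad\zeta_j=\ip{x_j}{H^{-1}Y},\qquad q=Y^\top H^{-1}Y-\chi.
\]
By \eqref{mom}, conditionally on $X_1,\dots,X_m$, both $\sum_j\zeta_j^4$ and $q^2$ have mean at most $C/r$, and $\sum_j|\zeta_j|^3$ has mean at most $Cr^{-1/2}$. Taylor's formula and the equation for $\psi$ give
\[
\|\nabla F^+(\theta')\|\le C\|\mX\|\Big(\sum_j\zeta_j^4\Big)^{1/2}+C|q|,\qquad|F^+(\theta')-F(\theta)-\Psi(h)|\le C\sum_j|\zeta_j|^3+C|q|.
\]
Moreover $\E\|\mX\|^2\le(\E\|\mX^\top\mX\|_F^2)^{1/2}\le(nK^4+n^2/r)^{1/2}\le C\sqrt r$. So the gradient has second moment $O(r^{-1/2})$ on $\{\|Y\|\le K\}$. By strong convexity,
\[
\|\theta^+-\theta'\|\le\|\nabla F^+(\theta')\|,\qquad0\le F^+(\theta')-\min F^+\le\tfrac12\|\nabla F^+(\theta')\|^2.
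\]
Since $\ip Y{\theta'}=h+(\chi+q)\psi(h)$, the claims \eqref{loo} and \eqref{cost} follow.

\emph{Step 2: the fluctuations of $h$ are Gaussian.} Let $\E_j$ denote expectation given $X_1,\dots,X_j$, and let $\bar\theta=\E\theta$. Write $\theta-\bar\theta=\sum_jM_j$, where
\[
M_j=(\E_j-\E_{j-1})\theta=(\E_j-\E_{j-1})(\theta-\theta_{-j}).
\]
By \eqref{mono}, $\|M_j\|\le C$. Let $B$ be a matrix or row vector determined by $X_1,\dots,X_{j-1}$, with $\|B\|_F\le1$. Applying \eqref{loo} with $X_j$ as the added observation gives
\begin{align}
\E\|BM_j\|^2\le\E\|B(\theta-\theta_{-j})\|^2\le C/r+o(1)=o(1), \label{deloc}
\end{align}
uniformly in $j$ and $B$.

Put $s=\ip Y{\bar\theta}$, $\omega_j=\ip Y{M_j}$, $\sigma_j^2=M_j^\top\Sigma M_j\le C/r$ and $\sigma^2=\sum_j\sigma_j^2\le C$. For fixed real $t_1,t_2$, define
\[
\phi_j=\exp\Big(\mathrm it_1s+\sum_{k\le j}\big(\mathrm it_2\omega_k+t_2^2\sigma_k^2/2\big)\Big),
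\]
which is bounded by a constant depending on $t_2$. Let $\E_Y$ integrate over $Y$ only. Expanding the last factor of $\phi_j$ and using $\E_Y|\omega_j|^3\le Cr^{-3/2}$ gives
\[
\E_Y\phi_j-\E_Y\phi_{j-1}=\mathrm it_2\,b_j^\top M_j-\tfrac12t_2^2\,M_j^\top B_jM_j+O(r^{-3/2}).
\]
Here $b_j=\E_Y[\phi_{j-1}Y]$ and $B_j=\E_Y[\phi_{j-1}(YY^\top-\Sigma)]$ are determined by $X_1,\dots,X_{j-1}$. By \eqref{dual}, $\|b_j\|\le Cr^{-1/2}$ and $\|B_j\|_F\le C/r$. Apply \eqref{deloc} to their real and imaginary parts. The terms $b_j^\top M_j$ are martingale differences with second moment $o(1/r)$, and $\E|M_j^\top B_jM_j|\le C\,\E\|B_jM_j\|=o(1/r)$. Summing over $j$ and multiplying by $e^{-t_2^2\sigma^2/2}$, we obtain
\[
\E\Big|\E_Ye^{\mathrm it_1s+\mathrm it_2(h-s)}-e^{-t_2^2\sigma^2/2}\,\E_Ye^{\mathrm it_1s}\Big|=o(1).
\]

Let $\nu$ and $\nu'$ be the laws, given $X_1,\dots,X_m$, of $(s,h-s)$ and of $(s,\sigma g)$, where $g$ is an independent standard normal variable. Their fourth moments are bounded by a deterministic constant. The laws on $\R^2$ obeying such a bound form a compact set for the Wasserstein metric $W_2$. On this set, $W_2$ is therefore uniformly equivalent to the continuous metric $\int|\hat\nu(t)-\hat\nu'(t)|e^{-\|t\|^2}dt$ on characteristic functions. By dominated convergence,
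\begin{align}
\E W_2(\nu,\nu')=o(1). \label{clt}
\end{align}

\emph{Step 3: the mean of $\theta$ is negligible.} The equation $\nabla F(\theta)=0$ gives
\[
\|\bar\theta\|^2=\sum_j\E\big[-\ell'(\ip{x_j}\theta)\ip{x_j}{\bar\theta}\big].
\]
For the $j$th term, apply Steps 1 and 2 to the sample without $X_j$, taking $Y=X_j$ and thus $s=\ip{X_j}{\E\theta_{-j}}$. Since $\|\bar\theta-\E\theta_{-j}\|\le C$ and $\Prob(x_j\ne X_j)\le C/r$, we have $\E|\ip{x_j}{\bar\theta}-s|=o(1)$. By \eqref{loo} and \eqref{clt}, the term equals $\E[s\,\psi(s+\sigma g)]+o(1)$. Given $g$ and the other observations, $s$ is centered and $\psi$ is a fixed non-increasing function. This expectation is therefore at most zero, and $\|\bar\theta\|^2=o(r)$.

Return to the full sample. We now have $\E s^2=o(1)$, so \eqref{cost} and \eqref{clt} give
\[
\E\min F^+=\E\min F+\E\Psi(\sigma g)+o(1).
\]
The first two terms on the right do not depend on which of the two laws $Y$ has. Replace the $n$ observations by Gaussian ones, one at a time. For $m=n$, the values of $\E\min F$ under $\mu$ and under $N(0,\Sigma)$ then differ by $o(n)$. Also $0\le\min F^+-\min F\le\ell(\ip y\theta)$, which has bounded second moment. By the Efron--Stein inequality, $\var(\min F)\le Cn$. So the two minima differ by $o(n)$ in $L^1$, under any coupling of the two samples.

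\emph{Step 4: the squared hinge loss.} Let $\ell_0(t)=(1-t)_+^2/(2\epsilon)$ and $\beta\in(0,1)$. Continue $\ell_0$ linearly to the left of a very negative point, and mollify. This gives a function $\ell$ as above with $|\ell(t)-\ell_0(t)|\le\beta(1+t_-^4)$. The second inequality in \eqref{mono} holds for both losses, and for both we have $\|\theta_{-j}\|^2\le2n(\ell_0(0)+1)$. Hence, for both,
\[
\E\ip{x_j}\theta_-^4\le\E\ip{x_j}{\theta_{-j}}^4\le C(\alpha,\epsilon).
\]
Evaluating each objective at the minimizer of the other shows that the minima for $\ell$ and $\ell_0$ differ by at most $C(\alpha,\epsilon)\beta n$ in $L^1$. As $\beta$ is arbitrary, the conclusion of Step 3 holds for $\ell_0$. Letting $K\to\infty$ in \eqref{trunc}, it holds in probability for the untruncated samples.

Since $\ell_0(t)=\max_{v\ge0}\{v(1-t)-\epsilon v^2/2\}$, convex duality gives
\[
\min_\vartheta\Big\{\tfrac12\|\vartheta\|^2+\sum_i\ell_0(\ip{X_i}\vartheta)\Big\}=\max_{v\in\R_+^n}\Big\{\sum_iv_i-\tfrac12\Big\|\sum_iv_iX_i\Big\|^2-\tfrac\epsilon2\|v\|^2\Big\}=\frac n{2\Phi_\epsilon}.
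\]
Moreover $\Phi_\epsilon\le n\|\bX\|^2+\epsilon=O_\Prob(1)$. So the values of $\Phi_\epsilon$ under $\mu$ and under $N(0,\Sigma)$ differ by $o_\Prob(1)$.

\emph{Step 5: Gaussian data.} Suppose first that $\Sigma=I_r/r$. By \eqref{gardner}, $\Phi_0\to\Gamma(\alpha)$ in probability. By Gaussian tail bounds, with probability tending to one all norms lie in $[1/2,2]$ and no pair is $\frac14$-opposite. Lemma \ref{spread} applies to a minimizer in $\Phi_0$, and gives $\Phi_0\le\Phi_\epsilon\le\Phi_0+C\epsilon$.

In general, the eigenvalues of $r\Sigma$ lie in $[0,1]$ and sum to the integer $r$. So $r\Sigma=\sum_kp_kP_k$ is a convex combination of orthogonal projections of rank $r$. Writing $X_i=\Sigma^{1/2}g_i$, we obtain
\[
\Phi_\epsilon\ge\Phi_0\ge\sum_kp_k\,\frac nr\min_{w\in\Delta_n}\Big\|\sum_iw_iP_kg_i\Big\|^2.
\]
Each variable in this convex combination is distributed as $\Phi_0$ in the isotropic case. By convexity, $\E(\Gamma(\alpha)-\Phi_\epsilon)_+\to0$.
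\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the number of opposite pairs.} Fix $\eta\in(0,1/2)$ and any sequence $\mu\in\mathrm N_r$. Let $\mathcal B$ be the set of $\eta$-opposite pairs with both norms at least $1/2$. By \eqref{mom}, $\bar p\le3\cdot4^4/r^2$. The shell $\mathcal A=\{1-\eta\le\|x\|\le1+\eta\}$ has probability at least $1-2/(\eta^2r)$. So pairs with a member outside $\mathcal A$ contribute $O(r^{-3})$ to $p$.

For a unit vector $v$, let $t=\ip v{X'}$. Then $\E t^2\le1/r$, and \eqref{platy} gives $\E t^4\le3/r^2$ and $\var(t^2)\le2/r^2$. On $\{|t|>\eta\}$ we have $t^2-\E t^2\ge(1-1/(\eta^2r))t^2$. Hence $\E[t^4\one\{|t|>\eta\}]\le(2+o(1))/r^2$, uniformly in $v$. For $X'\in\mathcal A$,
\[
|\cos(v,X')|^5\le(1-\eta)^{-5}\,t^4\big(\one\{|t|>\eta\}+\eta\big).
\]
Lemma \ref{pairs}(i) with $k=5$ now gives
\[
p\le\frac{c_\eta+o(1)}{r^2},\qquad c_\eta=\frac{2+3\eta}{2(1-\eta)^{10}}.
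\]
By Lemma \ref{pairs}(ii), the sample has no pair in $\mathcal B$ with probability at least $e^{-c_\eta\alpha^2/2}-o(1)$.

\emph{Step 2: the lower bound.} Fix $K\ge2$ and $\epsilon>0$. Take any symmetric DRO estimator, with weights $w$ as in Lemma \ref{saddle}. With probability tending to one, at least $n/2$ observations have norm at least $3/4$, and the implication in Lemma \ref{spread} holds. Suppose also that the sample has no pair in $\mathcal B$ and that $\max_i\|X_i\|\le K$.

Assume first that $n\|\hX\|^2\le2$. For large $n$, an observation of norm below $1/2$ has a strictly smaller loss than each observation of norm at least $3/4$. By Lemma \ref{saddle}, its weight is at most $2/n$. So Lemma \ref{spread} gives $n\|w\|^2\le C(\alpha,\eta,K)$, and hence $n\|\hX\|^2\ge\Phi_\epsilon-C\epsilon$. Otherwise $n\|\hX\|^2>2>\Gamma(\alpha)$. By Lemma \ref{univ}, Step 1 and \eqref{trunc},
\[
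\liminf\pi_n(\mu,\hX)\ge\big(\Gamma(\alpha)-C\epsilon\big)_+\Big(e^{-c_\eta\alpha^2/2}-\frac{2\alpha}{(K^2-1)^2}\Big).
\]
Let $\epsilon\downarrow0$, then $K\to\infty$ and $\eta\downarrow0$. Since $c_\eta\to1$, the lower bound follows.

\emph{Step 3: the examples.} Let $S$ be uniform on the unit sphere of $\R^r$. Then $\E\ip Sv^4=3\|v\|^4/(r(r+2))$, so $S$ has kurtosis $3r/(r+2)<3$ in every direction. The law $\mu_r^{\mathrm K}$ is centered with covariance $I_r/r$. It is classical that it has the same fourth moments as $S$, and we recall why. Counting inner products gives
\[
\E\ip X{X'}^4=\frac{2+r^2\cdot r^{-2}}{r(r+2)}=\frac3{r(r+2)}.
\]
Therefore $\|\E X^{\otimes4}-\E S^{\otimes4}\|^2=\E\ip X{X'}^4-3/(r(r+2))=0$. Both laws thus belong to $\mathrm N_r$.

For either law, Lemma \ref{saddle} gives $n\|\hX^\circ\|^2=\Phi_0\le\Phi_\epsilon$ for every $\epsilon>0$. By Lemma \ref{univ}, $(\Phi_0-\Gamma(\alpha))_+\to0$ in probability. The convergence also holds in $L^1$, because $\Phi_0\le n\|\bX\|^2$ is bounded in $L^2$ by \eqref{abar}. The sphere now gives $\limsup\pi_n^\star(\mathrm N_r)\le\Gamma(\alpha)$.

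Under $\mu_r^{\mathrm K}$, we have in addition $\Phi_0=0$ whenever $X_i=-X_j$ for some $i,j$. By Lemma \ref{pairs}(ii) with $p=\bar p=1/(r(r+2))$, the probability that there is no such pair tends to $e^{-\alpha^2/2}$. Hence
\[
\limsup\pi_n(\mu_r^{\mathrm K},\hX^\circ)\le e^{-\alpha^2/2}\,\Gamma(\alpha),
\]
which matches the lower bound.
\end{proof}

\end{document}
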